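# The Minimax Rate of One-Gradient Parallel-Sequential Federated Learning with Smooth Convex Clients and Rotating Cohorts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel-Sequential Federated Learning (PSFL) relays a model along several client sequences at once, and each visited client computes one gradient. We ask whether any protocol of this kind can outperform both purely parallel and purely sequential training. We consider smooth convex clients that the protocol does not choose. Each round samples them from a pool whose average loss is exactly the global loss, but the pool may change between rounds. In the worst case over the dimension, the population and the pools, we determine the minimax error of every training structure up to universal constants. It equals the error of the better pure mode, so no hybrid gains more than a constant factor. The lower bound covers all randomized protocols with unlimited messages. It holds even when every visit is uniform over the population and all clients share a minimizer. With exact local gradients, a second gradient per visit removes the obstruction: for $W$ sequences and $T$ visits, with $W$ between a large constant and $\sqrt T$, linear speedup takes $O(\log T)$ rounds instead of $\Omega(T^{1/4})$. For a fixed pool we obtain a weaker lower bound, which is tight under strong heterogeneity.**

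***Index Terms*—Sequential Federated Learning, Minimax Rate, Heterogeneity, Client Sampling.**

## I. Introduction

Federated Learning (FL) trains a model on data that remain with the clients [2]. Parallel training finishes a round quickly but makes little progress in it. Sequential training passes the model from client to client, which gives more progress per round but longer rounds [3]. Zhou *et al.* [1] proposed PSFL, which runs $W$ sequences of length $S$ side by side. They analyzed it for smooth convex clients under unbiased sampling, and chose $W$ and $S$ by minimizing an upper bound.

An upper bound for one update rule does not show whether the hybrid structure itself helps. Momentum, server-side corrections or longer messages could change the ranking of the structures. We therefore keep only the access model of PSFL, one gradient per visited client, and optimize over all protocols.

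The guarantee in [1] is stated for every unbiased sampling strategy, and we also take a worst case over strategies. We restrict them considerably: the clients available in each round must have exactly the global loss as their average. The available clients may still rotate, as they do across time zones. Table I gives the resulting rates for $R$ rounds and $T=WSR$ visits.

**Table I.** Error up to constants when all clients share a minimizer, with unit smoothness and unit distance to that minimizer.

| Protocol | Error |
|---|---|
| Pure parallel, accelerated | $1/R^2+1/T$ |
| Pure sequential | $1/(SR)$ |
| Best one-gradient protocol (Theorem 1) | $\min\{1/R^2+1/T,\ 1/(SR)\}$ |
| Two-gradient hybrid, $R\ge16\ln(2S)$ (Theorem 3) | at most $1/(SR^2)+1/T$ |

Two obstacles stand in the way of the lower bound.

First, the known proof that neither mode can be beaten uses noise that follows the query point [4]. Smooth convex clients cannot produce such noise. Our clients instead carry Gaussian perturbations that do not depend on the query. Each cohort masks a few blocks of coordinates, and the rotation moves the mask along the hard function like a barrier.

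Second, Gaussian noise hides a direction only partly. A sequence can obtain a rough estimate and move along it. We construct a smooth convex function in which a rough estimate never exposes the next direction, whatever the step length. Pooling the observations of many sequences would give a good estimate, but that costs a round.

The contributions are as follows.

- We determine the minimax error of one-gradient protocols under worst-case representative participation, for every structure and with no logarithmic gap (Theorem 1). A pure structure is always optimal up to a constant (Corollary 1).
- We prove a lower bound for each number of rotating cohorts, from one up to $R$ (Theorem 2).
- We show that a hybrid with two exact gradients per visit is unaffected by the rotation and can be polynomially more accurate (Theorem 3).

The lower bounds use a large dimension and a large finite population. They do not contradict the experimental gains reported in [1]. We do not settle the minimax rate for a fixed pool in all regimes.

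## II. Related Works

**Parallel and sequential training.** Sequential FL is analyzed in [3], and sharp bounds for FedAvg are given in [7]. These results concern fixed algorithms. Cyclic participation is studied in [8], [9], where cohorts have different objectives. Our cohorts all have the same objective.

**Minimax rates.** Woodworth *et al.* [4] proved that, for general bounded-variance oracles, the better of minibatch and single-machine accelerated SGD is optimal up to a factor $\log^2W$. They asked whether this persists when the oracle returns gradients of smooth convex losses.

The closest work is by Novoselov *et al.* [5], who study independent, identically distributed losses with a common minimizer. With one gradient per sample, they place the minimax error between the last two rows of Table I, up to logarithms. With sample reuse, they show that the last row is tight up to logarithms. They leave open whether the two access models differ. We close this gap for rotating cohorts. For a fixed pool we separate the two models only when heterogeneity is positive, so their question as posed is not answered here.

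**Repeated evaluation.** Several gradients of one sample are used in [5], [6], [10], [11]. In particular, Local MixVR [6] attains linear speedup in $O(W)$ rounds. Our Algorithm 1 adapts known ideas: the estimator of [12], the momentum of [13], and the division of work in [10].

**Proof techniques.** The two pure-mode rates are known for a fixed pool [14]. Our hard function starts from Nesterov's chain [15]. Walls that penalize unexplored directions appear in [16], and the argument for adaptive linear measurements follows [17].

## III. Framework and Problem Formulation

### A. Protocols and Participation

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_nF_n$. As in [1], a *training structure* $\mathcal A$ consists of $W$ sequences of lengths $S_1,\dots,S_W$. For $R$ rounds, write
$$S=\max_wS_w,\qquad N_0=\sum_wS_w,\qquad T=N_0R.$$

**Definition 1 (One-gradient protocol).** At each position of each sequence, the protocol selects a point, and the visited client returns one stochastic gradient there. The point may depend on shared randomness, on client identities, on everything observed in earlier rounds, and on the earlier observations of the same sequence in this round. The output $\hat x$ may depend on everything observed.

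Memory, computation and message length are unrestricted. The update rule of [1] is such a protocol, as is any variant with momentum or a server optimizer.

**Definition 2 (Representative participation).** A random sequence of client pools $\mathcal P_1,\dots,\mathcal P_R$ is drawn independently of the protocol, and:

1. the average of $F_n$ over each pool equals $F$;
2. given the pools, the visits of round $r$ draw their clients independently and uniformly from $\mathcal P_r$;
3. each visit selects each client with overall probability $1/N$.

Condition 3 is the unbiasedness condition of [1]. Conditions 1 and 2 also make each gradient unbiased given the past.

A *$J$-cohort rotation* is the following special case. The population is split into $J$ cohorts of equal size, each with average loss $F$. A phase $U$ is uniform on $\{0,\dots,J-1\}$, and round $r$ uses cohort $(U+r)\bmod J$. The case $J=1$ is ordinary uniform sampling.

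### B. Problem Formulation

We seek the minimax error
$$\varepsilon^*(\mathcal A,R)=\inf_{\text{protocol}}\ \sup_{\text{instance}}\ \mathbb E[F(\hat x)-F(x^*)].$$
The infimum is over one-gradient protocols, which know the constants below. The supremum is over all dimensions, all finite populations satisfying Assumptions 1–3, and all representative participation processes.

## IV. Convergence Analysis

The assumptions are those of [1], together with a bound on the distance from the origin to a minimizer.

**Assumption 1.** Each $F_n$ is convex and $L$-smooth.

**Assumption 2.** A visit to client $n$ uses a fresh local sample, whose gradient is unbiased for $\nabla F_n$ and has variance at most $\sigma^2$.

**Assumption 3.** $F$ has a minimizer $x^*$ with $\|x^*\|\le D$ and $\frac1N\sum_n\|\nabla F_n(x^*)\|^2\le B$.

Both $B$ and $\sigma$ may be zero. Put
$$V=B+\sigma^2,\qquad e(t)=\frac{LD^2}{t}+D\sqrt{\frac Vt}.$$
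The letters $c,C$ denote positive universal constants. The proofs of the theorems are in the Appendix.

**Theorem 1.** For every structure $\mathcal A$ and every $R\ge1$,
$$c\,\rho\le\varepsilon^*(\mathcal A,R)\le C\rho,\qquad \rho=\min\Big\{LD^2,\ \frac{LD^2}{R^2}+e(T),\ e(SR)\Big\}.\tag{1}$$

The first entry of $\rho$ is attained by returning the origin. The second is attained by accelerated parallel training, in which all clients of a round receive the same point. The third is attained by SGD along the longest sequence, ignoring all the others.

The lower bound follows from the next result.

**Theorem 2.** Let $1\le J\le R$. For every one-gradient protocol there is a finite population satisfying Assumptions 1–3, in dimension at most $CSR^3\log(2T)$, such that under a $J$-cohort rotation
$$\mathbb E[F(\hat x)-F(x^*)]\ge c\min\Big\{\frac{LD^2}{R^2},\ \frac{JLD^2}{SR^2}+\frac DR\sqrt{\frac{JV}{S}}\Big\}.\tag{2}$$

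The width $W$ does not appear in (2). For $J=R$, the second entry equals $e(SR)$.

For $J=1$, the bound is $cLD^2/R^2$ whenever $V\ge L^2D^2S/R^2$. The statistical lower bound in Appendix B also uses a fixed pool. In this regime, accelerated parallel training (or returning the origin) is therefore optimal up to a constant even under ordinary uniform sampling.

## V. Framework Design

### A. Training Structure Determination

Suppose that a round lasts as long as its slowest sequence, as in [1], plus any fixed synchronization overhead. Visit times may be random and may differ between clients. We require only that they are nonnegative and do not depend on the structure.

**Corollary 1.** Fix $\mathcal A$ and $R$, and consider two pure structures: $N_0$ sequences of length one, and one sequence of length $S$. One of them admits an $R$-round one-gradient protocol with worst-case error at most $C\varepsilon^*(\mathcal A,R)$. Neither uses more visits or more expected time than $\mathcal A$.

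*Proof.* The protocols attaining (1) run on these two structures. To compare times, give them the clients sampled for $\mathcal A$. The parallel structure waits for the slowest single visit, and the sequential structure waits for one sequence. Neither takes longer than the slowest sequence of $\mathcal A$. ∎

### B. A Hybrid with a Second Gradient

Now let $\sigma=0$, and let a visited client evaluate its gradient at two points. Algorithm 1 alternates between a parallel round and a sequential round. Its messages consist of a constant number of vectors. Set $K=\lfloor R/4\rfloor$ and
$$\kappa=\min\Big\{\frac S{4L},\ \frac{N_0}{2L(K+8)},\ D\sqrt{\frac{N_0}{BK^3}}\Big\},$$
omitting the last entry if $B=0$.

**Algorithm 1: Two-gradient hybrid**

1. Set $a_1=z_1=0$. For $i=1,\dots,2K$, perform steps 2–5.
2. If $i\le K$, set $\alpha_i=1/2$ and $\kappa_i=\kappa(3/4)^{K-i}$. Otherwise set $\alpha_i=4/(i-K+8)$ and $\kappa_i=\kappa$.
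3. *Parallel round.* All $N_0$ clients evaluate their gradients at $a_i$. Let $\hat g$ be the average.
4. *Sequential round.* Start the longest sequence at $x_0=(1-\alpha_i)a_i+\alpha_iz_i$. Its $m$-th client $n$ computes
$$x_m=x_{m-1}-\frac{\kappa_i}{S}\big(\nabla F_n(x_{m-1})-\nabla F_n(a_i)+\hat g\big).$$
5. Set $a_{i+1}=\frac1S\sum_{m=1}^Sx_m$ and $z_{i+1}=z_i+(x_S-x_0)/\alpha_i$.
6. Output $a_{2K+1}$.

**Theorem 3.** Let Assumptions 1 and 3 hold, with exact local gradients and representative participation. If $R\ge16\ln(2S)$, then Algorithm 1 has expected error at most
$$C\Big(\frac{LD^2}{SR^2}+\frac{LD^2}{T}+D\sqrt{\frac BT}\Big).\tag{3}$$

For example, take $B=0$ and $W=S=R$ large, with equal lengths. The best one-gradient protocol has worst-case error of order $LD^2/R^2$. Algorithm 1 has error $O(LD^2/R^3)$.

### C. Rounds Needed for Linear Speedup

**Corollary 2.** Let $L=D=B=1$ and $\sigma=0$, with $W$ sequences of equal length.

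1. If a one-gradient protocol has worst-case error at most $A/\sqrt T$, where $A<c\sqrt W$, then $R\ge\sqrt{c/A}\;T^{1/4}$.
2. Algorithm 1 has error $O(1/\sqrt T)$ once $R\ge\max\{16\ln(2S),\,W/\sqrt T\}$.

*Proof.* Theorem 2 with $J=R$ gives error at least $c\min\{R^{-2},\sqrt{W/T}\}$, which proves the first claim. For the second, the first term of (3) equals $W/(TR)$. ∎

## VI. Conclusion

With smooth convex clients, one gradient per visit and worst-case representative participation, parallel width and sequential length cannot be combined to gain more than a constant factor. A second exact gradient per visit allows a polynomial gain. For a fixed pool with weak heterogeneity, (2) does not match the upper bound in (1), and we leave that case unresolved.

## Appendix

### A. Proof of Theorem 2

Set $M=R+J\le2R$, $\theta=1/(8M)$ and $\nu=36\sqrt S$. Write $x=(x_1,\dots,x_M)\in(\mathbb R^k)^M$, where $k=\lceil CSM^2\log(2T)\rceil$. Let $v_1,\dots,v_M$ be independent uniform unit vectors in $\mathbb R^k$, and put $p_j=\langle v_j,x_j\rangle$.

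Call block $j$ of $x$ *unsolved* if $|p_j|\le\|x_j\|/2$, and *unseen* if $|p_j|\le\theta\|x_j\|$. An unseen block is unsolved.

**Step 1: the walls.** Define
$$\mathcal K_j=\{u:\|u\|\le1,\ |\langle u,v_j\rangle|\le\theta\},\qquad w_j(x_j)=\max_{u\in\mathcal K_j}\Big(\langle u,x_j\rangle-\frac{\|u\|^2}2\Big).$$
Let $H(x_j)$ be the same maximum over the whole unit ball. It does not depend on $v_j$.

**Lemma 1.**

(a) $w_j$ is nonnegative, convex, 1-Lipschitz and 1-smooth. Also $w_j(av_j)\le\theta a$ for $a\ge0$.

(b) If block $j$ is unseen, then $w_j$ and $H$ have the same value and gradient at $x_j$.

(c) If block $j$ is unsolved, then $|p_j|\le w_j+1/2$, and $\nabla w_j=\lambda x_j+\mu v_j$ with $|\mu|\le1$. The numbers $w_j,\lambda,\mu$ depend only on $p_j$ and $\|x_j\|$.

*Proof.* The gradient of $w_j$ is the Euclidean projection of $x_j$ onto $\mathcal K_j$. This and the definition give (a). For an unseen block, the projection onto the unit ball already lies in $\mathcal K_j$, which gives (b).

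Part (c) is trivial at $x_j=0$. Otherwise, $y=x_j-p_jv_j$ is nonzero and $\|y\|\ge\sqrt3|p_j|$. Taking $u=y/\|y\|$ gives $w_j\ge\|y\|-1/2\ge|p_j|-1/2$.

The set $\mathcal K_j$ is invariant under orthogonal maps that fix $v_j$. Hence the projection is $sv_j+ty/\|y\|$, where $|s|\le\theta$ and $|t|\le1$ depend only on $p_j$ and $\|x_j\|$. Thus $\mu=s-tp_j/\|y\|$ satisfies $|\mu|\le\theta+1/\sqrt3\le1$. ∎

**Step 2: the chain.** Let $\psi(t)=\max_{0\le u\le1}(ut-u^2/2)$. It vanishes for $t\le0$ and satisfies $\psi(t)\ge t-1/2$. Its derivative is 1-Lipschitz with values in $[0,1]$. Define
$$d_j=p_j-p_{j+1}-w_j-w_{j+1}-1,\qquad \Phi(x)=-p_1-w_1+3\sum_{j=1}^Mw_j+\sum_{j=1}^{M-1}\psi(d_j).$$
Put $u_0=1$, $u_M=0$, and $u_j=\psi'(d_j)$ otherwise. The $j$-th block of the gradient is
$$\nabla_j\Phi=(3-u_{j-1}-u_j)\nabla w_j+(u_j-u_{j-1})v_j.\tag{4}$$

**Lemma 2.**

(a) $\Phi$ is convex, $3\sqrt M$-Lipschitz and 19-smooth.

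(b) If blocks $j$ and $j+1$ are unsolved, then $d_j\le0$.

(c) If block $M$ is unsolved, then $\Phi(x)\ge-3M/2$.

(d) At $x^*=8M(v_1,\dots,v_M)$, we have $\Phi(x^*)\le-5M$.

*Proof.* (a) Expand each $\psi$ as a maximum. For fixed $u_1,\dots,u_{M-1}\in[0,1]$, the resulting function is affine plus $\sum_j(3-u_{j-1}-u_j)w_j$, which is convex. So $\Phi$ is convex. By (4), each gradient block has norm at most 3.

For two points, let $\delta_j$ be the distance between their $j$-th blocks, with $\delta_0=\delta_{M+1}=0$. Each $u_j$ changes by at most $2(\delta_j+\delta_{j+1})$. Hence (4) changes by at most
$$3\delta_j+4(\delta_{j-1}+2\delta_j+\delta_{j+1}).$$
Taking the Euclidean norm over $j$ gives the constant 19.

(b) This follows from Lemma 1(c).

(c) Use $\psi(d_j)\ge d_j-1/2$ and telescope:
$$\Phi(x)\ge-p_M+2w_M+\sum_{j<M}w_j-\tfrac32(M-1).$$
Then apply Lemma 1(c) to block $M$.

(d) At $x^*$, every $p_j$ equals $8M$, every $w_j$ lies in $[0,1]$, and every $d_j$ is negative. ∎

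**Step 3: the clients.** Let $h(t)=M\psi(t/M+4)$. This function is convex, nondecreasing and $(1/M)$-smooth, with $h'\in[0,1]$. It vanishes for $t\le-4M$, and $h(-3M/2)=2M$.

For $i=1,\dots,4T^2$ and $j=1,\dots,M$, draw independent vectors $\gamma^i_j\sim\mathcal N(0,\nu^2I/k)$. *Truncate* them: replace $\gamma^i_j$ by zero if $\|\gamma^i_j\|>2\nu$ or $|\langle\gamma^i_j,v_j\rangle|>\theta$.

A client is a triple $(q,i,s)$, with cohort $q\in\{0,\dots,J-1\}$ and signs $s\in\{\pm1\}^M$. Its perturbation is $\xi_j=s_j\gamma^i_j$. Cohort $q$ masks the blocks
$$I_q=\{j\le M:j\equiv q\pmod J\},\qquad |I_q|\le P:=2M/J.$$
We use two families of losses:
$$F^{\rm I}_n(x)=h(\Phi(x))+\sum_{j\in I_q}\langle\xi_j,x_j\rangle,\qquad F^{\rm II}_n(x)=\mathbb E_\epsilon\,h\Big(\Phi(x)+\sum_{j=1}^M\epsilon_j\langle\xi_j,x_j\rangle\Big).$$
Here $\epsilon_j=1$ for $j\in I_q$, and the other $\epsilon_j$ are independent uniform signs.

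**Lemma 3.** In each family, the losses are convex and all cohorts have the same average $F$. Moreover, $F\ge h\circ\Phi\ge0$ and $F(x^*)=0$.

In Family I, the losses are 28-smooth and $\|\nabla F_n(x^*)\|^2\le4P\nu^2$. In Family II, they are $(37+24\nu^2/J)$-smooth and $\nabla F_n(x^*)=0$.

*Proof.* Convexity holds because $h$ is convex and nondecreasing.

In Family I, averaging over $s$ gives $F=h\circ\Phi$. This function vanishes at $x^*$, and its smoothness constant is at most $19+(3\sqrt M)^2/M=28$. The gradient bound follows from truncation.

In Family II, averaging over $s$ makes all signs uniform, whatever the cohort. Jensen's inequality gives $F\ge h\circ\Phi$. At $x^*$, the argument of $h$ is at most $-5M+8M^2\theta=-4M$. So every loss attains its minimum value zero there.

For smoothness, move from $x$ to $x+\delta$, and let $\Delta_\epsilon$ be the change in the argument of $h$. Independence of the signs gives
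$$\mathbb E_\epsilon\Delta_\epsilon^2=\Big(\Phi(x+\delta)-\Phi(x)+\sum_{j\in I_q}\langle\xi_j,\delta_j\rangle\Big)^2+\sum_{j\notin I_q}\langle\xi_j,\delta_j\rangle^2\le(18M+12P\nu^2)\|\delta\|^2.$$
Now use $h(t+\Delta)\le h(t)+h'(t)\Delta+\Delta^2/(2M)$ and Lemma 2(a). They give
$$F_n(x+\delta)\le F_n(x)+\langle\nabla F_n(x),\delta\rangle+\tfrac12\big(37+12P\nu^2/M\big)\|\delta\|^2.$$
For a convex function, this is the claimed smoothness [15, Theorem 2.1.5]. ∎

**Step 4: the moving barrier.**

**Lemma 4.** In either family, under the $J$-cohort rotation, block $M$ of the output is unsolved with probability at least $1/2$. The probability includes the random construction of the population.

*Proof.* Condition on the protocol's randomness, on $U$, and on the identities of all visited clients. With probability at least $7/8$, the $T$ visited indices $i$ are distinct, and we assume so. Before truncation, the perturbations of the visits are then independent Gaussians, independent of the vectors $v_j$.

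In round $r$, call $b=U+r\le M-1$ the *barrier*. The cohort of that round masks block $b$. Call a query of round $r$ *good* if block $b$ is unsolved and all later blocks are unseen.

*An ideal run.* Obtain $\Phi^{(b)}$ from $\Phi$ by deleting the terms $\psi(d_j)$ with $j\ge b$ and replacing $w_j$ by $H$ for $j>b$. It does not depend on $v_{b+1},\dots,v_M$. By Lemmas 1(b) and 2(b), it has the same value and gradient as $\Phi$ at every good query.

In the ideal run, a query whose block $b$ is unsolved is answered using $\Phi^{(b)}$ and the untruncated perturbation. Any other query is answered by zero. If all queries of the ideal run are good and no visited perturbation is truncated, the two runs coincide. It therefore suffices to analyze the ideal run.

We use the spherical cap bound [18]: if $v$ is a uniform unit vector in dimension $\ell$ and $y$ is a fixed unit vector, then $\Pr[|\langle v,y\rangle|>t]\le2e^{-\ell t^2/2}$.

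*Blocks beyond the barrier.* The barrier increases with $r$. So a query of round $r$ is independent of $v_j$ for $j>b$, and the output is independent of $v_M$. Each such block fails to be unseen with probability at most $2e^{-k\theta^2/2}$.

*What an answer reveals.* Fix a round and a sequence, and write $v=v_b$. Condition on the earlier rounds, on $v_1,\dots,v_{b-1}$, and on this sequence's perturbations outside block $b$. The vector $v$ is still uniform.

Consider a query whose block $b$ is unsolved. The query and the scalar $p_b$ determine $\Phi^{(b)}$ and all its gradient blocks other than $b$. By (4) and Lemma 1(c), gradient block $b$ is a known multiple of $x_b$ plus $\beta_0v$, where
$$\beta_0=(3-u_{b-1})\mu-u_{b-1}\in[-3,3].$$
The answer is therefore determined by the query, the scalar $p_b$, and the vector $\beta v+\xi_b$. Here $\beta=h'(\Phi^{(b)})\beta_0$ in Family I, and $\beta=\beta_0$ in Family II. For Family II, note that $\epsilon_b=1$ and
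$$\langle\xi_b,x_b\rangle=\langle\beta v+\xi_b,x_b\rangle-\beta p_b.$$
In both families, $|\beta|\le3$, and $\beta$ is determined by the query and $p_b$.

*Revealing the noisy information in advance.* For $m\le S$, let $\xi'_m,\xi''_m$ be independent $\mathcal N(0,\nu^2I/k)$ vectors, and put $Y_m=v+\xi'_m/3$. Given $v$ and the past, the vector observed at position $m$ has the same law as
$$\beta Y_m+\sqrt{1-\beta^2/9}\;\xi''_m.$$
We generate it this way and reveal all $Y_m$ and $\xi''_m$ at the start. The only further information that the sequence receives is one scalar $p_b$ per query.

Let $\bar Y=v+\zeta$ be the average of the $Y_m$, so that $\zeta\sim\mathcal N(0,144I/k)$. Except with probability $Ce^{-ck}$, we have $|\langle v,\zeta\rangle|\le1$ and $\|\zeta\|\ge9$. In that case,
$$|\langle v,\bar Y\rangle|/\|\bar Y\|\le1/4.\tag{5}$$
The posterior density of $v$ on the sphere depends only on $\langle v,\bar Y\rangle$. Given this scalar, the component of $v$ orthogonal to $\bar Y$ is uniform on a sphere.

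*The scalar measurements.* Let $E_0$ be the span of $\bar Y$. Obtain $E_m$ by adding block $b$ of the $m$-th query to $E_{m-1}$, and let $\Pi_m$ be the projection onto $E_m$.

Query $m$ is determined by the revealed vectors and $\Pi_0v,\dots,\Pi_{m-1}v$. By induction, given these, $v-\Pi_{m-1}v$ is uniform on a sphere of radius at most one in $E_{m-1}^\perp$. That space has dimension at least $k-S$. Hence
$$\|\Pi_mv\|^2-\|\Pi_{m-1}v\|^2\le\frac1{16S}$$
except with probability $2e^{-(k-S)/(32S)}$. Together with (5), this gives $\|\Pi_mv\|^2\le1/8$ for all $m$. So block $b$ is unsolved in every query of the sequence.

*Union bound.* A perturbation block is truncated with probability at most $e^{-ck}+2e^{-k\theta^2/(2\nu^2)}$. There are $T$ visits and $M\le2T$ blocks. If the constant in $k$ is large enough, all these failure probabilities sum to at most $1/4$. Since $\frac78\cdot\frac34>\frac12$, the lemma follows. ∎

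**Step 5: scaling.** By Lemmas 2(c) and 3, an output whose last block is unsolved has error at least $2M$. By Lemma 4, the expected error is at least $M$. This holds on average over the population, so it holds for some fixed population.

Let $L_0$ be the smoothness constant in Lemma 3, and put $\tau=D/(8M^{3/2})$. For $0<L'\le L$, replace each loss by $(L'/L_0)\tau^2F_n(x/\tau)$. A protocol for the rescaled losses induces one for the original losses. The rescaled minimizer has norm $D$, and the expected error is at least
$$\frac{L'D^2}{64L_0M^2}.\tag{6}$$

For Family II, take $L'=L$. This instance has $B=\sigma=0$, and (6) is at least
$$c\min\{LD^2/R^2,\ JLD^2/(SR^2)\}.$$

If $V>0$, let $V'=\max\{B,\sigma^2\}$, and use Family I with $L'=\min\{L,\ 14\sqrt{V'}/(\tau\nu\sqrt P)\}$. The linear term of each rescaled loss has squared norm at most $V'$.

- If $V'=B$, the instance is admissible as it stands.
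- If $V'=\sigma^2$, treat the losses of cohort $q$ as the local samples of one client, who alone forms that cohort. The answers have the same law, the heterogeneity is zero, and the local variance is at most $\sigma^2$.

In both cases, (6) is at least
$$c\min\{LD^2/R^2,\ (D/R)\sqrt{JV/S}\}.$$
Taking the harder of the two families proves (2). ∎

### B. Proof of Theorem 1

**Lower bound.** Theorem 2 with $J=R$ gives $c\min\{LD^2/R^2,\,e(SR)\}$.

With a fixed pool, any protocol can be simulated by one sequence of length $T$ in one round. Theorem 2 for that structure, with $J=R=1$, gives $c\min\{LD^2,\,e(T)\}$. The sum of the two minima is at least $\rho$.

**Upper bound.** Write $\mathcal D(u,x)=F(u)-F(x)-\langle\nabla F(x),u-x\rangle$.

**Lemma 5.** Let $G$ be $L$-smooth and $\eta\le1/L$. Let $x^+=x-\eta g$, where $g$ has mean $\nabla G(x)$ and variance $\varsigma^2$. For every fixed $u$,
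$$\mathbb EG(x^+)+\frac{\mathbb E\|x^+-u\|^2-\|x-u\|^2}{2\eta}\le G(x)+\langle\nabla G(x),u-x\rangle+\eta\varsigma^2.$$

*Proof.* Smoothness gives $\mathbb EG(x^+)\le G(x)-\eta\|\nabla G(x)\|^2+\frac\eta2\mathbb E\|g\|^2$. The second term on the left equals $\langle\nabla G(x),u-x\rangle+\frac\eta2\mathbb E\|g\|^2$. Add the two. ∎

For $u=(1-\alpha)a+\alpha x^*$, we have the identity
$$F(x)+\langle\nabla F(x),u-x\rangle=(1-\alpha)\big(F(a)-\mathcal D(a,x)\big)+\alpha\big(F(x^*)-\mathcal D(x^*,x)\big).\tag{7}$$

Condition on the pools. Each pool has average loss $F$, so the cocoercivity inequality [15, Theorem 2.1.5] gives
$$\mathbb E_{n\in\mathcal P_r}\|\nabla F_n(x)-\nabla F_n(y)\|^2\le2L\,\mathcal D(y,x).\tag{8}$$
Let $B_r$ be the average of $\|\nabla F_n(x^*)\|^2$ over $\mathcal P_r$. Condition 3 of Definition 2 gives $\mathbb EB_r\le B$. By (8), one visit at $x$ has variance at most
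$$\sigma^2+2B_r+4L\,\mathcal D(x^*,x).\tag{9}$$

*The origin.* Its error is at most $LD^2/2$.

*Sequential training.* Run SGD for $SR$ steps from the origin, with $\eta\le1/(4L)$. Apply Lemma 5, (7) with $\alpha=1$, and (9). The terms in $\mathcal D(x^*,x)$ have a nonpositive sum. After telescoping, the average iterate has error at most $D^2/(2\eta SR)+2\eta V$. The best admissible $\eta$ gives $Ce(SR)$.

*Parallel training.* Start from $a_1=z_1=0$, and let $\alpha_r=2/(r+1)$. In round $r$, let $\hat g$ be the average of $N_0$ gradients at $y_r=(1-\alpha_r)a_r+\alpha_rz_r$. Set
$$a_{r+1}=y_r-\eta\hat g,\qquad z_{r+1}=z_r-\eta\hat g/\alpha_r.$$
Take $\eta\le\min\{1/L,\ N_0/(4LR)\}$, so that $4\eta L/N_0\le\alpha_r$. Write $\Delta_r=\mathbb E[F(a_r)-F(x^*)]$ and $Z_r=\mathbb E\|z_r-x^*\|^2$. Lemma 5, (7) and (9) give
$$\Delta_{r+1}+\frac{\alpha_r^2}{2\eta}Z_{r+1}\le(1-\alpha_r)\Delta_r+\frac{\alpha_r^2}{2\eta}Z_r+\frac{2\eta V}{N_0}.$$
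Divide by $\alpha_r^2$, and telescope using $\alpha_1=1$ and $(1-\alpha_r)/\alpha_r^2\le1/\alpha_{r-1}^2$. This yields
$$\Delta_{R+1}\le\frac{2D^2}{\eta R^2}+\frac{2\eta VR}{N_0}.$$
The best admissible $\eta$ gives $C(LD^2/R^2+e(T))$. ∎

### C. Proof of Theorem 3

Condition on the pools and on the stages before stage $i$. Write $a=a_i$, $\alpha=\alpha_i$, $\eta=\kappa_i/S$ and $u=(1-\alpha)a+\alpha x^*$. Let $\omega=\hat g-\nabla F(a)$ and $G=F+\langle\omega,\cdot\rangle$.

Given $\omega$, the direction used at $x_{m-1}$ is unbiased for $\nabla G(x_{m-1})$. By (8), its variance is at most $2L\mathcal D(a,x_{m-1})$. Since $2\eta L\le1/2\le1-\alpha$, identity (7) absorbs this variance in Lemma 5.

Average the resulting inequalities over the $S$ steps, and use convexity of $F$. Because $x_0-u=\alpha(z_i-x^*)$ and $x_S-u=\alpha(z_{i+1}-x^*)$, taking full expectations gives
$$\Delta_{i+1}+\frac{\alpha^2}{2\kappa_i}Z_{i+1}\le(1-\alpha)\Delta_i+\frac{\alpha^2}{2\kappa_i}Z_i+\mathbb E\langle\omega,u-a_{i+1}\rangle,$$
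with $\Delta_i$ and $Z_i$ defined as in Appendix B.

Let $a^\circ$ be the output of the same sequence of clients when $\omega$ is replaced by zero. Given the pools and the earlier stages, $\omega$ has mean zero and is independent of $a^\circ$. Each map $x\mapsto x-\eta\nabla F_n(x)$ is nonexpansive, so $\|a_{i+1}-a^\circ\|\le\kappa_i\|\omega\|$. Using (8) with $x=x^*$ and $y=a$,
$$\mathbb E\langle\omega,u-a_{i+1}\rangle\le\kappa_i\mathbb E\|\omega\|^2\le\frac{\kappa_i}{N_0}(2B+4L\Delta_i).$$

The choice of $\kappa$ ensures $4\kappa_iL/N_0\le\alpha_i/2$. With $A_i=2\kappa_i/\alpha_i^2$, we obtain
$$A_i\Delta_{i+1}+Z_{i+1}\le A_i(1-\alpha_i/2)\Delta_i+Z_i+\frac{4\kappa_i^2B}{\alpha_i^2N_0}.$$

Set $A_0=8\kappa(3/4)^K$. Then $A_i(1-\alpha_i/2)\le A_{i-1}$ for all $i$. For $i\le K$ this is an equality. For $i=K+t$ it reduces to $(t+8)(t+6)\le(t+7)^2$.

Finally, we have $\Delta_1\le LD^2/2$, $Z_1\le D^2$, $A_{2K}=\kappa(K+8)^2/8$ and $\sum_i\alpha_i^{-2}\le K(K+8)^2/8$. Telescoping yields
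$$\Delta_{2K+1}\le\frac{32(3/4)^KLD^2}{(K+8)^2}+\frac{8D^2}{\kappa(K+8)^2}+\frac{4\kappa BK}{N_0}.$$
The condition $R\ge16\ln(2S)$ gives $K\ge1$ and $(3/4)^K\le1/S$. Substituting $\kappa$ proves (3). ∎
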